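\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\hB}{\widehat B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\mathfrak b}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\hfill$\Box$}

\begin{document}
\title{\textbf{Moral Hazard and Symmetry in Dynamic Risk Management}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
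We study the contracting model of Cvitani\'c, Possama\"i and Touzi, in which an agent chooses exposures to sources of risk that the principal does not observe. We keep its strong formulation, where strategies are adapted to a fixed Brownian motion, and compute the principal's value over all Borel contracts. We assume CARA preferences, bounded strategies, a time-independent technology with an interval of drifts at each volatility, a continuous coercive cost, and some control over the observed variations. The principal can make the agent report the hidden Brownian motion, and can verify the report up to those rotations and drift shifts that keep a set of audit actions feasible. These transformations generate all the incentive constraints, and the value is that of a static program. In the unconstrained portfolio problem, the principal gains exactly one instrument beyond paying for output and dictating its variance: a reward for the Sharpe ratio that the portfolio leaves unused. With isotropic quadratic cost and a default portfolio not collinear with the risk premia, the program ranges over positive semidefinite $2\times2$ matrices, and contracts linear in output and quadratic variation give matrices of rank one. We determine exactly when those contracts lose value. When they do, the true value lies strictly between theirs and the first best.

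\section{Introduction}

An investor who delegates a portfolio may see its value at every instant and still not know which risks produced it. Cvitani\'c, Possama\"i and Touzi (2017), henceforth CPT, model this situation by letting an agent choose a vector of exposures to several Brownian motions. The quadratic variation of output reveals the length of the vector but hides its direction. CPT work in the strong formulation: the Brownian motion is given, and the agent chooses a process adapted to it. They find the best contract among those linear in the observed processes and their variations, and ask how much is lost by this restriction.

The corresponding question has since been answered in the weak formulation, where the agent chooses a probability law. There the principal can dictate the quadratic variation, and must provide incentives against every deviation that leaves it unchanged. We answer the question in the strong formulation, for CARA preferences, bounded strategies and the time-independent technologies of Assumption \ref{ass}. The answer is different, and it depends on the symmetries of the technology.

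The method rests on a verification result, Theorem \ref{th:verify}. The agent uses the observed variations to report the path of the hidden Brownian motion. On a set of times of small measure, he must also take audit actions whose timing depends on what he has reported so far. We construct the audits so that the relevant part of any report that passes them is obtained from the true path by rotations and drift shifts. At almost every time, the transformation in use must keep \emph{every} audit action feasible, including those not being requested.

Conversely, the agent can use any such transformation between two stopping times without being detected. This yields a characterization of the implementable contracts up to approximation (Theorem \ref{th:impl}), and an exact formula for the principal's value (Theorem \ref{th:value}). The number of hidden sources of risk is arbitrary, and no action needs to be identifiable from the observed variations.

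The formula is explicit when portfolio positions are unconstrained and only output is observed (Theorem \ref{th:port}). Besides dictating the variance and paying for output, the principal can pay for the reported return on a position that the agent does not hold. This rewards the Sharpe ratio that remains available orthogonally to his portfolio. No other instrument adds anything. In the quadratic example of Section 2, we obtain a necessary and sufficient condition for the contracts of CPT to lose no value. It holds whenever the agent's default portfolio has a nonnegative expected return. For other parameters, the new instrument removes an arbitrarily large fraction of the agency cost, although never all of it.

\vspace{0.5em}
\noindent{\bf Literature review.}
Holmstr\"om and Milgrom (1987) and Sannikov (2008) treat drift control in the weak formulation. Cvitani\'c, Possama\"i and Touzi (2018) extend that theory to volatility control. Chiusolo and Hubert (2024) show that the optimality of contracts linear in quadratic variation can fail without a duality assumption, and introduce the problem in which the principal dictates that variation. Chiusolo, Hubert, Possama\"i and Touzi (2026) prove that its value is the value over all contracts; see also Huang and Touzi (2026). These papers are the closest to ours, and their incentive constraint appears here when the audit set is a single point. Djehiche and Helgesson (2014) discuss the difficulties of hidden actions in the strong formulation. Yong and Zhang (2021) show that open-loop and closed-loop values of a path-dependent control problem can differ.

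Our proof borrows several ideas. Occasional random recommendations are used to detect deviations by Rahman (2012), although ours are not secret: the agent computes them himself. The infinite regress that excludes a strong solution goes back to Tsirelson (1975). Separating two coupled copies of a process scale by scale is in the spirit of Dubins, Feldman, Smorodinsky and Tsirelson (1996) and Tsirelson (1997). We also use universal hashing, due to Carter and Wegman (1979), and the second-moment argument behind the leftover hash lemma of Impagliazzo, Levin and Luby (1989).

\vspace{0.5em}
Section 2 presents the example and Section 3 the model. Section 4 solves the contracting problem, Section 5 applies the solution to portfolio management, and Section 6 concludes. The Appendix proves the verification theorem.

\section{Example: A Portfolio with Isotropic Quadratic Cost}

Let $B$ be a Brownian motion of dimension $d\ge2$. The agent chooses positions $v_t\in\R^d$, and the principal observes only the output
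$$dX_t=v_t\cdot(b\,dt+dB_t),\qquad t\in[0,1].$$
The running cost is $k(v)=\frac\beta2|v-\alpha|^2$, where $\beta>0$ and the default portfolio $\alpha$ is linearly independent of $b\ne0$. The agent and the principal have constant absolute risk aversions $R_A,R_P>0$. Values are certainty equivalents, and the agent's reservation value is zero. Set
$$\gamma:=\beta\alpha,\qquad \theta:=\frac{R_P}{R_A+R_P},\qquad \bar R:=\frac{R_AR_P}{R_A+R_P}.$$

\subsection{First best}

Suppose that the agent's pay has exposure $z\in\R^d$ to $B$, and that he is compensated for cost and risk. The principal then earns at the rate
\begin{equation}\label{fex}
b\cdot v-k(v)-\frac{\bar R}2|v|^2-\frac{R_A+R_P}2|z-\theta v|^2.
\end{equation}
The maximum, denoted by $V^{FB}$, is reached at $v=(b+\gamma)/(\beta+\bar R)$ and $z=\theta v$.

\subsection{Contracts linear in output and quadratic variation}

Up to a constant, the contracts of CPT with constant coefficients pay $ZX_1+\frac12(\Gamma+R_AZ^2)\langle X\rangle_1$, with $\Gamma<\beta$. They induce
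$$v=\frac{Zb+\gamma}{\beta-\Gamma},\qquad z=Zv.$$
CPT reduce the optimization over their whole family to the supremum of \eqref{fex} over these pairs, which we denote by $V^{lin}$. Consider the parametrization
\begin{equation}\label{param}
z=pb+q\gamma,\qquad v=qb+r\gamma,\qquad M=\begin{pmatrix}p&q\\ q&r\end{pmatrix}.
\end{equation}
The pairs above correspond to $M=(\beta-\Gamma)^{-1}(Z,1)^\top(Z,1)$. Hence $V^{lin}$ is the maximum of \eqref{fex} over positive semidefinite matrices $M$ of rank at most one.

\subsection{All contracts}

Let $V$ be the value over all Borel contracts, defined in Section 3. Let $P$ be the orthogonal projection on the line spanned by $\theta b+\gamma$, and put
$$\kappa:=(R_A+R_P)\frac{|\theta b+\gamma|^2}{|b|^2},\qquad
\eta:=\frac{\kappa}{\kappa+\beta+\bar R},\qquad
\hat v:=\frac{(1-\eta)(b+\gamma)+\eta P(b+\gamma)}{\beta+\bar R}.$$

\begin{Proposition}\label{prop:ex}
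In this example, $V$ is the maximum of \eqref{fex} over all positive semidefinite matrices $M$ in \eqref{param}. Moreover:

{\rm(i)} $V^{lin}\le V<V^{FB}$.

{\rm(ii)} $V^{lin}=V$ if and only if $b\cdot\hat v\ge0$. This holds whenever $\alpha\cdot b\ge0$.

{\rm(iii)} The ratio $(V^{FB}-V)/(V^{FB}-V^{lin})$ is arbitrarily small for suitable parameters.
\end{Proposition}

\noindent The proof is in Section 5. For instance, take $R_A=R_P=\beta=1$, $b=(1,0)$ and $\alpha=(-2,1)$. The optimal pair is
$$v=\Big(-\frac34,\frac{13}{24}\Big),\qquad z=\Big(-\frac38,\frac13\Big),$$
and $V^{lin}<V=V^{FB}-1/48$. Here $z$ is not parallel to $v$. The agent is exposed to a risk that his portfolio does not carry, even though his pay is a function of output alone.

\section{The General Model}

Let $B$ be the canonical process on $d$-dimensional Wiener space, with augmented filtration $(\F_t)$. We normalize the horizon to one. An \emph{action} is a pair $u=(\sigma,\mu)$ in a set $U\subset\R^d\times\R$, and has cost $k(u)$. A \emph{strategy} is a bounded predictable process with values in $U$. It generates the output and cumulative cost
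$$X^u_t=\int_0^t\big(\mu_s\,ds+\sigma_s\cdot dB_s\big),\qquad K^u_t=\int_0^tk(u_s)\,ds.$$
The principal observes $Y^u=(X^u,B^1,\dots,B^{d_0})$, where $0\le d_0<d$. The quadratic variation and cross-variations of $Y^u$ reveal
$$S(u):=(|\sigma|^2,\sigma^1,\dots,\sigma^{d_0}).$$
The following conditions are in force throughout.

\begin{Assumption}\label{ass}
{\rm(a)} $U$ is closed, and each section $\{\mu:(\sigma,\mu)\in U\}$ is an interval.

{\rm(b)} $k:U\to\R$ is continuous and has compact sublevel sets.

{\rm(c)} $S$ is not constant on $U$.
\end{Assumption}

\noindent In the notation of CPT, $u=(\sigma(v),\sigma(v)\cdot b(a))$, and $k(u)$ is the least cost of producing $u$. The sections are intervals if $b$ is continuous and $a$ ranges over a connected set. They are single points in the portfolio problem. Condition (c) says that the agent has some influence on the observed variations.

A \emph{contract} is any Borel map $\xi:C([0,1];\R^{1+d_0})\to\R$. The certainty equivalents, with values in $[-\infty,\infty)$, are
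\begin{align*}
J_A(\xi,u)&:=-\frac1{R_A}\log\E\Big[e^{-R_A(\xi(Y^u)-K_1^u)}\Big],\\
J_P(\xi,u)&:=-\frac1{R_P}\log\E\Big[e^{-R_P(X_1^u-\xi(Y^u))}\Big].
\end{align*}
We say that $\xi$ \emph{implements} $u$ if $u$ maximizes $J_A(\xi,\cdot)$ over all strategies and the maximum is finite. As in CPT, ties are resolved in favor of the principal. Her value is
$$V:=\sup\big\{J_P(\xi,u):\ \xi\text{ implements }u,\ J_A(\xi,u)\ge0\big\}.$$

A process is \emph{simple} if it takes finitely many values and, for some partition $(t_l)$ by dyadic rationals, it equals a Borel function of $(B_{t_0},\dots,B_{t_l})$ on $(t_l,t_{l+1}]$. Such a process can be evaluated along any path given at dyadic times. We write $e_1,\dots,e_d$ for the standard basis and $\mathcal E$ for the stochastic exponential.

\section{Second Best over All Contracts}

\subsection{Imitations}

Suppose that the agent pretends that the noise is $\hB$, where $d\hB=O^\top dB+c\,dt$. If he is asked to take the action $(\sigma,\mu)$, he must produce
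$$\mu\,dt+\sigma\cdot d\hB=(\mu+\sigma\cdot c)\,dt+O\sigma\cdot dB.$$
This motivates the following definition.

\begin{Definition}
An \emph{imitation} is a pair $g=(O,c)$, with $O$ an orthogonal matrix and $c\in\R^d$, such that $Oe_i=e_i$ and $c\cdot e_i=0$ for $i\le d_0$. It acts by
$$g(\sigma,\mu):=(O\sigma,\ \mu+\sigma\cdot c).$$
For $T\subset U$, let $G(T)$ be the set of imitations with $gT\subset U$. For $u\in T$, put
$$\Zs_T(u):=\big\{z\in\R^d:\ z\cdot c\le k(gu)-k(u)\ \text{ for all }g=(O,c)\in G(T)\big\}.$$
A bounded set $T$ is \emph{self-enforcing} if $\Zs_T(u)\ne\emptyset$ for every $u\in T$. The \emph{incentive set} is
$$\I:=\big\{(u,z):\ u\in T\text{ and }z\in\Zs_T(u)\text{ for some self-enforcing }T\big\}.$$
\end{Definition}

\noindent Let $E_T$ be the linear span of $e_1,\dots,e_{d_0}$ and of the volatility vectors of the actions in $T$. We will use three elementary facts.

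\begin{itemize}
\item[(F1)] Enlarging $T$ shrinks $G(T)$ and enlarges $\Zs_T(u)$. In particular, a finite union of self-enforcing sets is self-enforcing.
\item[(F2)] $\Zs_T(u)\subset E_T$, because $(I,c)$ fixes every action in $T$ when $c\perp E_T$.
\item[(F3)] Imitations preserve $S$. Hence $\{u\}$ is self-enforcing, with $z=0$, whenever $u$ is a cheapest action for its value of $S$.
\end{itemize}

\begin{Remark}\label{rem:weak}
Let $T=\{u\}$, with $\sigma$ outside the span of $e_1,\dots,e_{d_0}$. Every action $u'$ with $S(u')=S(u)$ is then of the form $gu$. Thus $z\in\Zs_T(u)$ means that $z=Z\sigma+\sum_{i\le d_0}z_ie_i$, and that $u$ maximizes $Z\mu'-k(u')$ subject to $S(u')=S(u)$. This is the incentive constraint of the weak formulation in Chiusolo, Hubert, Possama\"i and Touzi (2026).
\end{Remark}

\subsection{What the principal can verify}

The next result does not involve preferences. In its statement, $u^*$ is the recommended strategy, $\hB$ is the agent's report, and $\tau$ is the time at which the report is rejected.

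\begin{Theorem}\label{th:verify}
Let $T\subset U$ be a bounded set on which $S$ is not constant, and let $\Pi$ be the orthogonal projection on $E_T$. Fix a simple $T$-valued process $u^{(0)}$, a function $\phi:T\to[1,\infty)$ and $\delta>0$. There exist simple $T$-valued processes $u^{(m)}$, positive numbers $\delta_m$ with $\sum_{m\ge1}\delta_m\le\delta$, and Borel functionals $\tau\in[0,1]$ and $(\hB_t)_{t<\tau}$ of the observed path, with the following properties.

{\rm(i)} Along every path,
$$\int_0^1\big(\phi(u^{(m)}_t)+\phi(u^{(m-1)}_t)\big)^2\,\one_{\{u^{(m)}_t\ne u^{(m-1)}_t\}}\,dt\le\delta_m^2.$$
In particular, for almost every $t$, the sequence $u^{(m)}_t$ is eventually equal to an action $u^*_t$.

{\rm(ii)} Under the strategy $u^*$, almost surely $\tau=1$ and $\hB=B$.

{\rm(iii)} Under any strategy $u$, the time $\tau$ is a stopping time, and $\hB$ is adapted and continuous on $[0,\tau)$. There is a bounded predictable process $g_t=(O_t,c_t)$ with values in $G(T)$ such that, on $[0,\tau)$,
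$$\Pi\hB_t=\int_0^t\Pi\big(O_s^\top dB_s+c_s\,ds\big),\qquad u_t=g_t\,u^*_t(\hB)\quad dt\otimes d\P\text{-a.e.}$$
\end{Theorem}

\noindent The proof is in the Appendix. The idea is to run audits on infinitely many time scales, with the audit dates on each scale computed from the report on the next finer one. A truthful report does not depend on these dates. A distortion outside $G(T)$ must be adjusted during some audits, so it makes the report on each scale depend on the audit dates of that scale. A change of $B$ on an arbitrarily short initial interval then propagates from fine scales to a fixed coarse scale. This is impossible for a measurable function of $B$.

\subsection{Implementable contracts}

\begin{Theorem}\label{th:impl}
{\rm(i)} If $\xi$ implements $u$ and $y=J_A(\xi,u)$, then
\begin{equation}\label{form}
\xi(Y^u)=y+\int_0^1Z_t\cdot dB_t+\int_0^1\Big(k(u_t)+\frac{R_A}2|Z_t|^2\Big)dt
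\end{equation}
for a predictable process $Z$ such that $(u_t,Z_t)\in\I$, $dt\otimes d\P$-a.e.

{\rm(ii)} Conversely, let $(u^{(0)},Z^{(0)})$ be a simple $\I$-valued process, $y\in\R$ and $\eps>0$. There is a contract $\xi$ that implements a strategy $u^*$ with $J_A(\xi,u^*)=y$, and satisfies \eqref{form} for a pair $(u^*,Z^*)$ such that, along every path,
$$\int_0^1\Big(|u^*_t-u^{(0)}_t|^2+|k(u^*_t)-k(u^{(0)}_t)|+|Z^*_t-Z^{(0)}_t|^2\Big)dt\le\eps.$$
\end{Theorem}

\noindent{\bf Proof.} (i) The process
$$N_t:=\E\big[e^{-R_A(\xi(Y^u)-K^u_1)}\,\big|\,\F_t\big]$$
is a positive martingale in a Brownian filtration. Hence $N=e^{-R_Ay}\mathcal E(-R_A\int Z\cdot dB)$ for some $Z$, which gives \eqref{form}.

Let $T_0$ be the support of the image of $dt\otimes d\P$ under $u$. It is compact, and we take a version of $u$ with values in $T_0$. Fix $g=(O,c)\in G(T_0)$ and stopping times $\underline\tau\le\overline\tau$, regarded as functionals of the path. Define $\hB$ by
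$$d\hB=O^\top dB+c\,dt\ \text{ on }\big(\underline\tau(\hB),\overline\tau(\hB)\big],\qquad d\hB=dB\ \text{ elsewhere}.$$
This equation is solved explicitly on three successive intervals, so $\hB$ is adapted. By Girsanov's theorem, its law has density $\mathcal E(\int\one_{(\underline\tau,\overline\tau]}c\cdot dB)_1$ with respect to Wiener measure.

Let the agent play $gu_t(\hB)$ on the middle interval and $u_t(\hB)$ elsewhere. This is a strategy, and it produces the observation $Y^u(\hB)$. With
$$\Lambda_t:=\mathcal E(c\cdot B)_t\exp\Big(R_A\int_0^t\big(k(gu_s)-k(u_s)\big)ds\Big),$$
the optimality of $u$ gives $\E[N_{\overline\tau}\Lambda_{\overline\tau}/\Lambda_{\underline\tau}]\ge N_0=\E[N_{\underline\tau}]$. Replacing $\overline\tau$ by $\underline\tau$ outside an arbitrary event of $\F_{\underline\tau}$, we get
$$\E[N_{\overline\tau}\Lambda_{\overline\tau}\,|\,\F_{\underline\tau}]\ge N_{\underline\tau}\Lambda_{\underline\tau}.$$
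So $N\Lambda$ is a local submartingale. Its drift is $R_AN\Lambda\,(k(gu)-k(u)-Z\cdot c)$, which must be nonnegative. Using a countable dense subset of $G(T_0)$ and the continuity of $k$, we obtain $Z_t\in\Zs_{T_0}(u_t)$ a.e.

The set $T:=\{a\in T_0:\Zs_{T_0}(a)\ne\emptyset\}$ therefore contains $u_t$ a.e., and is dense in $T_0$. Since $U$ is closed, $G(T)=G(T_0)$. Thus $T$ is self-enforcing and $(u_t,Z_t)\in\I$ a.e.

\vspace{0.5em}
\noindent(ii) By (F1), (F3) and Assumption \ref{ass}, there is a self-enforcing set $T$ on which $S$ is not constant, with $u^{(0)}_t\in T$ and $Z^{(0)}_t\in\Zs_T(u^{(0)}_t)$. Choose $z(a)\in\Zs_T(a)$ for each $a\in T$. Apply Theorem \ref{th:verify} with $\phi(a)=1+|z(a)|+\sup|Z^{(0)}|$.

Let $Z^{(m)}$ equal $Z^{(0)}$ where $u^{(m)}=u^{(0)}$, and $z(u^{(m)})$ elsewhere. These processes are simple, and $\|Z^{(m)}-Z^{(m-1)}\|_{L^2[0,1]}\le\delta_m$. Their limit $Z^*$ satisfies $Z^*_t\in\Zs_T(u^*_t)\subset E_T$. The required estimate holds for small $\delta$. Evaluating $u^*$ and $Z^*$ along the report $\hB$, define
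\begin{equation}\label{contract}
\xi:=y+\int_0^\tau Z^*_t\cdot d(\Pi\hB_t)+\int_0^\tau\Big(k(u^*_t)+\frac{R_A}2|Z^*_t|^2\Big)dt+(1-\tau)\min_Uk.
\end{equation}
Here $\Pi\hB_\tau$ is a left limit, and the first integral is the limit of the elementary integrals of $Z^{(m)}$. We set $\xi=0$ if one of these limits does not exist in $\R^d$ or $\R$. Then $\xi$ is a Borel functional of the observation. Under every strategy the limits exist a.s. and give the It\^o integral, by Theorem \ref{th:verify}(iii) and the summability of $(\delta_m)$.

Under an arbitrary strategy $u$, we have $Z^*_t\cdot c_t\le k(u_t)-k(u^*_t)$ before $\tau$. Hence
$$\xi-K^u_1\le y+\int_0^\tau O_tZ^*_t\cdot dB_t+\frac{R_A}2\int_0^\tau|O_tZ^*_t|^2dt.$$
The last integral is bounded by a constant, so Novikov's criterion gives $J_A(\xi,u)\le y$. Under $u^*$, Theorem \ref{th:verify}(ii) turns \eqref{contract} into \eqref{form}, and $J_A(\xi,u^*)=y$. \ep

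\subsection{The principal's value}

For $u=(\sigma,\mu)$ and $z\in\R^d$, let
$$f(u,z):=\mu-k(u)-\frac{R_A}2|z|^2-\frac{R_P}2|\sigma-z|^2.$$
In the example, this is \eqref{fex}. The first-best value is $V^{FB}=\sup_{U\times\R^d}f$.

\begin{Theorem}\label{th:value}
Under Assumption \ref{ass}, with CARA preferences and bounded strategies, the principal's value over all Borel contracts is
$$V=\sup_{(u,z)\in\I}f(u,z).$$
\end{Theorem}

\noindent{\bf Proof.} Denote the right-hand side by $f^*$. Let $\xi$ implement $u$, with $y\ge0$, and take $N$ and $Z$ from the proof of Theorem \ref{th:impl}(i). Put $p=R_P/R_A$ and
$$Q_t:=e^{-R_P(X^u_t-K^u_t)}N_t^{-p}.$$
Then $Q_0=e^{R_Py}$, $Q_1=e^{-R_P(X^u_1-\xi)}$, and
\begin{equation}\label{Q}
dQ_t=-R_PQ_t\big(f(u_t,Z_t)\,dt+(\sigma_t-Z_t)\cdot dB_t\big).
\end{equation}
For the upper bound we may assume that $f^*$ and $\E[Q_1]$ are finite. For any stopping time $\rho\le1$, H\"older's inequality gives
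$$\E\Big[e^{-R_P(X^u_1-K^u_1)/(1+p)}\,\Big|\,\F_\rho\Big]^{1+p}\le\E[Q_1|\F_\rho]\,N_\rho^p.$$
By Jensen's inequality and the boundedness of $u$, the left-hand side is at least a positive constant times $e^{-R_P(X^u_\rho-K^u_\rho)}$. Thus $Q_\rho\le C\,\E[Q_1|\F_\rho]$, and $Q$ is of class (D). By \eqref{Q}, $e^{R_Pf^*t}Q_t$ is a submartingale. Hence $J_P(\xi,u)\le f^*-y\le f^*$.

For the lower bound, apply Theorem \ref{th:impl}(ii) to a constant pair $(u,z)\in\I$, with $y=0$. Novikov's criterion applies to the martingale part of \eqref{Q}. So $J_P(\xi,u^*)$ is at least the infimum over paths of $\int_0^1f(u^*_t,Z^*_t)dt$. This tends to $f(u,z)$ as $\eps\to0$. \ep

\begin{Remark}\label{rem:ends}
The formula has two extreme cases. If $d=1$ and $U=[\sigma_-,\sigma_+]\times\R$, with $0<\sigma_-<\sigma_+$, then $G(T)$ consists of all drift shifts for every nonempty $T$. Audits add nothing, and the constraint is that of Remark \ref{rem:weak}.

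Suppose instead that $U$ is compact, and that the identity is the only orthogonal matrix that fixes $e_1,\dots,e_{d_0}$ and maps the set of volatility vectors into itself. Any $(O,c)\in G(U)$ has $O=I$, and $c\perp E_U$ because $U$ is bounded. If $c\ne0$, the reflection in $c^\perp$ contradicts the hypothesis. Thus $G(U)$ is trivial, $\I=U\times\R^d$ and $V=V^{FB}$.
\end{Remark}

\section{Second Best in the Portfolio Problem}

We now take $d_0=0$, $d\ge2$ and $U=\{(v,b\cdot v):v\in\R^d\}$, with $b\ne0$. We identify an action with $v$. Define
$$\mathsf s(v):=\Big(|b|^2-\frac{(b\cdot v)^2}{|v|^2}\Big)^{1/2}\quad(v\ne0),\qquad \mathsf s(0):=|b|.$$
This is the highest Sharpe ratio of a portfolio uncorrelated with $v$.

\begin{Theorem}\label{th:port}
In this model, for any continuous cost $k$ with compact sublevel sets,
$$V=\sup\Big\{b\cdot v-k(v)-\frac{|v|^2}2\big(R_AZ^2+R_P(1-Z)^2\big)-\frac{R_A+R_P}2\lambda^2\Big\},$$
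where the supremum is over $v\in\R^d$, $Z\in\R$ and $\lambda\ge0$ such that
\begin{equation}\label{ICport}
v\ \text{ maximizes }\ Z\,b\cdot v'+\lambda\,\mathsf s(v')-k(v')\ \text{ over }\ |v'|=|v|.
\end{equation}
\end{Theorem}

\noindent Setting $\lambda=0$ gives the constraint of the weak formulation.

\vspace{0.5em}
\noindent{\bf Proof.} For every orthogonal $O$, the imitation $(O,O^\top b-b)$ maps the action $v$ to the action $Ov$. It belongs to every $G(T)$. Thus $(v,z)\in\I$ implies
\begin{equation}\label{star}
b\cdot Oz-k(Ov)\le b\cdot z-k(v)\quad\text{for all orthogonal }O.
\end{equation}

Conversely, we show that \eqref{star} and $z\in\mathrm{span}(v,b)$ imply $(v,z)\in\I$. For $l\in\mathbb N$, let $v_l$ maximize $l\,b\cdot v'-k(v')$ on the unit sphere. Then $(v_l,lv_l)$ satisfies \eqref{star}, and $v_l\to b/|b|$. For $T=\{v,v_1,v_2,\dots\}$, the space $E_T$ therefore contains $v$ and $b$. Every $(O,c)\in G(T)$ satisfies $c-(O^\top b-b)\perp E_T$. It follows that $lv_l\in\Zs_T(v_l)$ and $z\in\Zs_T(v)$, as required.

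Write $z=Zv+z^\perp$ with $z^\perp\perp v$, and let $\lambda=|z^\perp|$. Then $f(v,z)$ is the objective in the statement. For $|v'|=|v|$,
$$\max\{b\cdot Oz:\ Ov=v'\}=Z\,b\cdot v'+\lambda\,\mathsf s(v').$$
So \eqref{star} is equivalent to \eqref{ICport} together with $b\cdot z^\perp=\lambda\,\mathsf s(v)$. With Theorem \ref{th:value}, this gives the upper bound.

Now let $(v,Z,\lambda)$ satisfy \eqref{ICport}. If $\mathsf s(v)>0$, take $z^\perp$ of length $\lambda$ along the component of $b$ orthogonal to $v$. Then $z\in\mathrm{span}(v,b)$ and $(v,z)\in\I$. If $\mathsf s(v)=0$, replacing $\lambda$ by zero preserves \eqref{ICport} and does not lower the objective, and we take $z=Zv$. \ep

\vspace{0.8em}
\noindent{\bf Proof of Proposition \ref{prop:ex}.}
With the quadratic cost, \eqref{star} says that $\mathrm{Tr}(OA)\le\mathrm{Tr}(A)$ for all orthogonal $O$, where $A=zb^\top+v\gamma^\top$. By the polar decomposition, this holds if and only if $A$ is symmetric and positive semidefinite. Since $b$ and $\gamma$ are independent, this is equivalent to \eqref{param} with $M$ positive semidefinite. Such a pair has $z\in\mathrm{span}(v,b)$, because either $r>0$ or $q=0$. The preceding proof shows that these pairs are exactly $\I$. The objective is a strictly concave quadratic function of $M$, so its maximum over the cone is attained.

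In the plane of $b$ and $\gamma$, choose coordinates with $b=(|b|,0)$ and $\gamma_2>0$. The symmetry of $A$ leaves $v$ and $z_1$ free, and imposes
$$z_2-\theta v_2=\ell\cdot v,\qquad \ell:=\frac{(\gamma_2,\,-\gamma_1-\theta|b|)}{|b|}.$$
Since $\ell\cdot(b+\gamma)=(1-\theta)\gamma_2>0$, the first-best pair violates this condition. This proves (i).

Over all symmetric $M$, the objective is maximized by $z_1=\theta v_1$ and
$$v=\big((\beta+\bar R)I+(R_A+R_P)\ell\ell^\top\big)^{-1}(b+\gamma)=\hat v.$$
The positive semidefinite matrices of rank at most one form the boundary of the cone. By strict concavity, $V>V^{lin}$ if and only if this unconstrained maximizer is positive definite. At that point,
$$A_{22}=\gamma_2\hat v_2,\qquad \det A=-\gamma_2|b|\,\hat v_1\,(\ell\cdot\hat v),\qquad \ell\cdot\hat v>0.$$
The condition is therefore $\hat v_1<0<\hat v_2$.

If $(b+\gamma)\cdot(\theta b+\gamma)\ge0$, the definition of $\hat v$ gives $\hat v_2>0$. Otherwise $\gamma_1+\theta|b|<0<\gamma_1+|b|$, so both $b+\gamma$ and $P(b+\gamma)$ have positive first coordinate, and $\hat v_1>0$. Thus the condition reduces to $\hat v_1<0$. Both first coordinates are also positive when $\gamma_1\ge0$. This proves (ii).

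When $\hat v_1<0$, substitution gives
$$V^{FB}-V=\frac{\eta\,|(I-P)(b+\gamma)|^2}{2(\beta+\bar R)}.$$
Take $\beta=1$, $b=(1,0)$, $\alpha=(-2,\eps)$ and $R_A=R_P=\eps$. For small $\eps$ we have $\hat v_1<0$ and $V^{FB}-V=O(\eps^3)$. A contract of Section 2.2 loses at least
$$\tfrac12|v-v^{FB}|^2+\eps\big(Z-\tfrac12\big)^2|v|^2,$$
where $v$ is parallel to $(Z-2,\eps)$ and $v^{FB}=(-1,\eps)/(1+\eps/2)$. If $|Z-\frac12|\ge\frac14$, this is at least a constant times $\eps$. Otherwise the angle between the two vectors is at least a constant times $\eps$, and the loss is at least a constant times $\eps^2$. This proves (iii). \ep

\begin{Remark}
Position limits matter even when they do not bind at the first best. In the example with $d=2$, restrict $v$ to a rectangle that contains the first-best portfolio and is preserved by no orthogonal map other than the identity. By Remark \ref{rem:ends}, the value rises to $V^{FB}$, however large the rectangle is.
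\end{Remark}

\section{Conclusions}

We have computed the value of the CARA risk management problem over all Borel contracts in the strong formulation, under Assumption \ref{ass} and for bounded strategies. Its incentive constraints come from the transformations of the noise that the technology can absorb. The value can coincide with the one given by the weak-formulation constraint, coincide with the first best, or lie strictly between the two. The choice of formulation is therefore an economic assumption about which deviations are available.

The contracts that approach the value use observations at arbitrarily high frequency and are very irregular. They show what continuous observation permits in principle, and we do not propose them for practical use. We have not addressed whether the supremum over contracts is attained, or how the formula changes when the technology depends on the state.

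\section{Appendix}

\noindent{\bf Proof of Theorem \ref{th:verify}.}
Steps 1 and 2 construct the recommendation and the tests. Steps 3 and 4 prove a supermartingale criterion, which Step 5 uses to identify the report. We write $\Delta_Ir$ for the increment of a path $r$ over an interval $I$. Constants $C$ are deterministic and do not depend on the level $m$.

\vspace{0.8em}
\noindent{\bf Step 1: The recommended strategy.}

\vspace{0.3em}
\noindent Choose $u^\circ,u^\bullet\in T$ with $S(u^\circ)\ne S(u^\bullet)$, labeled so that the volatility $\sigma^\circ$ of $u^\circ$ is nonzero. Choose a sequence of \emph{audit actions} $(a^i)_{i\ge1}$ dense in $T$. By repeating terms, we arrange that $\phi(a^i)\le Ci$.

Let $n_1$ be a large power of two, and $n_{m+1}:=n_m^{400}$. At level $m$, write $n=n_m$. Divide $(0,1]$ into $n$ equal \emph{blocks}, and each block into $n^{13}$ equal \emph{groups}. The first group of a block is its \emph{header}, and is divided into \emph{pieces} of length $n^{-40}$. Every other group is divided into $n$ \emph{cells} of length $h:=n^{-15}$. All these intervals are open on the left.

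Let $r$ be an $\R^d$-valued path given at dyadic times. The \emph{seed} of a block is the word formed by the bits $\one_{\{\sigma^\circ\cdot\Delta_Jr>0\}}$, where $J$ runs over the first $3n^{15}$ pieces of its header.

For a block endpoint $t$, the \emph{record} $\rho_m(t)$ lists the seeds of the level-$m$ blocks in $(0,t]$. It also lists the increments of $r$ over the level-$m$ cells in $(0,t]$, truncated to $[-1,1]^d$ and rounded to multiples of $h^2$. We encode it as a binary word whose length depends only on $(m,t)$ and is at most $n^{17}$.

A \emph{pattern} is an element of $\mathcal P:=(\mathbb Z/n\mathbb Z)^{n^{13}-1}$. Note that $|\mathcal P|$ is a power of two and $|\mathcal P|\le2^{n^{14}}$. Let $\mathbb K$ be the field with $2^{n^{15}}$ elements, and fix a map $\chi:\mathbb K\to\mathcal P$ whose fibers have equal size. Identify a seed with $\varsigma=(\varsigma_0,\varsigma_1,\varsigma_2)\in\mathbb K^3$. For a binary word $x=(x_0,x_1,\dots)$, put
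$$H_\varsigma(x):=\chi\Big(\varsigma_0+\varsigma_1\sum_lx_l\varsigma_2^{\,l}\Big).$$
If $\varsigma$ is uniform, then $H_\varsigma(x)$ is uniform on $\mathcal P$. Let $x\ne x'$ have the same length, at most $n_{m+1}^{17}=n^{6800}$. Their polynomials agree at no more than $n^{6800}$ values of $\varsigma_2$. Given any other value, $H_\varsigma(x)$ and $H_\varsigma(x')$ are independent and uniform. Hence
\begin{equation}\label{hash}
\P\big(H_\varsigma(x)=H_\varsigma(x')=p\big)\le|\mathcal P|^{-2}+n^{6800}2^{-n^{15}},\qquad p\in\mathcal P.
\end{equation}

The level-$m$ \emph{instructions} in a block $(s,t]$ are as follows.
\begin{itemize}
\item On the seed pieces, play $u^\circ$.
\item On the next $n$ pieces, play $u^\circ$ or $u^\bullet$ so as to spell an $n$-bit code of $r_s$, truncated to $[-n,n]^d$ and rounded to multiples of $1/n$.
\item Let $p=H_\varsigma(\rho_{m+1}(s))$, where $\varsigma$ is the seed of the block. In the $l$-th group after the header, play $a^i$ on cell number $p_l+i$ modulo $n$, for $1\le i\le m$.
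\end{itemize}
Let $u^{(m)}(r)$ follow the level-$m$ instruction where there is one, and equal $u^{(m-1)}(r)$ elsewhere. Records are computed directly from $r$, so this definition is not circular, and $u^{(m)}$ is simple.

The level-$m$ instructions occupy a set of measure at most $n^{-13}+m/n\le n^{-1/2}$. This gives (i) with $\delta_m=Cm\,n_m^{-1/4}$, provided $n_1$ is large. Set $u^*_t=u^\circ$ where the sequence is not eventually constant. Along every path,
\begin{equation}\label{tail}
\mathrm{Leb}\{t:u^*_t\ne u^{(m)}_t\}\le2n_m^{-200}.
\end{equation}

\vspace{0.5em}
\noindent{\bf Step 2: Reports and tests.}

\vspace{0.3em}
\noindent The principal computes variations as limits of sums along dyadic partitions, with the value zero if there is no finite limit. Under any strategy, these sums converge a.s. at all dyadic times to the usual brackets of $Y^u$, because the coefficients are bounded.

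On each message piece she computes the increment of $(\langle X\rangle,\langle X,B^1\rangle,\dots,\langle X,B^{d_0}\rangle)$, divided by the length of the piece. She reads the bit according to whether this is nearer to $S(u^\circ)$ or to $S(u^\bullet)$. Ties and unused code words are decoded in a fixed way. Every dyadic $s<1$ starts a block at all high levels. Let $\hB_s$ be the limit of the values decoded in those blocks, or zero if there is none. It is measurable with respect to $\F_{s+}=\F_s$.

For $j\ge1$, consider the following tests at dyadic times $s,s'$:
\begin{itemize}
\item[(T1)] $\hB_0=0$, $|\hB_s-\hB_{s'}|\le j|s-s'|^{2/5}$, and $\hB^i_s=B^i_s$ for $i\le d_0$.
\item[(T2)] $\langle\hB\rangle_s=sI$ and $\langle X\rangle_s=\int_0^s|\sigma^*_t(\hB)|^2dt$.
\item[(T3)] For every $m\ge j$,
$$\Big|X_s-\int_0^s\big(\sigma^{(m)}_t(\hB)\cdot d\hB_t+\mu^{(m)}_t(\hB)\,dt\big)\Big|\le n_m^{-40}.$$
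\end{itemize}
The integrals in (T3) are finite sums. Let $\tau_j$ be the infimum of the dyadic $t<1$ such that a test fails at some $s,s'\le t$, with $\inf\emptyset=1$. These are increasing stopping times, and we put $\tau:=\lim_j\tau_j$. By (T1), $\hB$ extends continuously to $[0,\tau)$. All these objects are Borel functionals of the observation.

Under $u^*$, estimate \eqref{tail} shows that the averages on the message pieces have error at most $Cn_m^{-160}$. Hence $\hB=B$ a.s. Then (T2) holds, and (T1) holds for large $j$. By Doob's inequality and \eqref{tail}, the level-$m$ inequality in (T3) fails at some time with probability at most $Cn_m^{-120}$. The Borel--Cantelli lemma gives $\tau_j=1$ for large $j$, a.s. This proves (ii).

\vspace{0.5em}
From now on, fix a strategy $u$ and an integer $j$. Constants may depend on both. Let $U_0\subset U$ be a compact set containing $T$ and the values of $u$. Write $R$ for the continuous process that equals $\hB$ before $\tau_j$ and is constant afterwards, with $R=0$ if $\tau_j=0$. It is adapted and $2/5$-H\"older with constant $j$. Seeds, records and instructions are now computed from $R$. By continuity, (T3) holds for $R$ on $[0,\tau_j]$.

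\vspace{0.8em}
\noindent{\bf Step 3: The seeds are nearly fair.}

\vspace{0.3em}
\noindent Let $W:=\int(\sigma_t/|\sigma_t|)\cdot dB_t$, where the ratio is read as $e_1$ if $\sigma_t=0$. This is an $(\F_t)$-Brownian motion. Define the \emph{fair seed} of a block $(s,t]$ by the bits $\one_{\{\Delta_JW>0\}}$ on its seed pieces. It is uniform and independent of $\F_s$.

Let $J$ be a seed piece of level $m\ge j$. On $\{J\subset[0,\tau_j]\}$, test (T3) gives
$$\big|\sigma^\circ\cdot\Delta_JR-|\sigma^\circ|\Delta_JW\big|\le Cn^{-40}+\Big|\int_J\one_{\{t\le\tau_j\}}\big(|\sigma_t|-|\sigma^\circ|\big)dW_t\Big|.$$
By (T2), $|\sigma_t|=|\sigma^*_t(R)|$ a.e. before $\tau_j$. So the last integral has second moment at most $Cn^{-200}$, by \eqref{tail}. Also, $\P(|\Delta_JW|\le Cn^{-40})\le Cn^{-20}$. The probability that $J\subset[0,\tau_j]$ and its bit differs from the fair bit is therefore at most $Cn^{-20}$.

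There are $3n^{16}$ seed pieces at level $m$. For $m_0\ge j$, let $\Omega_{m_0}$ be the event that the seed equals the fair seed in every block of level at least $m_0$ contained in $[0,\tau_j]$. Then
\begin{equation}\label{fair}
\P(\Omega_{m_0}^c)\le Cn_{m_0}^{-4}.
\end{equation}

\vspace{0.5em}
\noindent{\bf Step 4: A supermartingale criterion.}

\vspace{0.3em}
\noindent Add an independent copy $\widetilde B$ of $B$, and let $(\mathcal H_t)$ be the augmented joint filtration. Fix an audit action $a^i=(\sigma,\mu)$. For a cell $I$ of length $h$ and an $(\mathcal H_t)$-predictable $U_0$-valued process $\nu=(\sigma',\mu')$, put
$$D(I,\nu):=\int_I\big(\mu'_t\,dt+\sigma'_t\cdot dB_t\big)-\sigma\cdot\Delta_IR-\mu h.$$
This is the error made by $\nu$ in producing the output that the report would require if $I$ were audited with $a^i$.

\begin{Lemma}\label{lem}
Let $F$ be $(\F_t)$-adapted, with $F_0=0$. Suppose that $F$ is $2/5$-H\"older with a deterministic constant, and nonincreasing on $[\tau_j,1]$. Suppose also that there is a constant $C$ such that, for every cell $I=(s,s+h]$ of every level and every $\nu$,
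\begin{equation}\label{hyp}
\E[\Delta_IF\,|\,\F_s]\le C\Big(\E\big[|D(I,\nu)|+D(I,\nu)^2\,\big|\,\mathcal H_s\big]+h^2\Big).
\end{equation}
Then $F$ is a supermartingale.
\end{Lemma}

\noindent{\bf Proof.} {\it(a) Weights.} Unless $|\int_I\sigma'\cdot dB|>h^{2/5}$, we have $|D(I,\nu)|\le Ch^{2/5}$. The exceptional event has conditional probability at most $2\exp(-h^{-1/5}/C)$, and the conditional fourth moment of $D(I,\nu)$ is bounded. So \eqref{hyp} implies
$$\E[\Delta_IF|\F_s]\le C_1\Big(h^{2/5}\,\P\big(|D(I,\nu)|>h^{6/5}\,\big|\,\mathcal H_s\big)+h^{6/5}\Big).$$
Define the $\F_s$-measurable weight
$$w_I:=h^{-2/5}\big(C_1^{-1}\E[\Delta_IF|\F_s]-h^{6/5}\big)^+.$$
Then, for every $\nu$,
\begin{equation}\label{weights}
0\le w_I\le\P\big(|D(I,\nu)|>h^{6/5}\,\big|\,\mathcal H_s\big),\qquad
\E[\Delta_IF|\F_s]\le C_1\big(h^{2/5}w_I+h^{6/5}\big).
\end{equation}
Call a level-$m$ block \emph{suspect} if the weights of its cells sum to at least $n_m^3$. This event is known at the end of the block.

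Take $m_0\ge\max(i,j)$ large, $M>m_0$, and $\eps:=1/n_M$. Let $\mathcal C_M$ be the event that $(\eps,\tau_j]$ contains disjoint suspect blocks of levels $M-1,M-2,\dots,m_0$, in this order in time. These events decrease with $M$. Parts (b) and (c) prove that
\begin{equation}\label{nochain}
\lim_{M\to\infty}\P(\mathcal C_M)\le e^{-n_{m_0}}+Cn_{m_0}^{-4}.
\end{equation}

\vspace{0.3em}
\noindent{\it(b) Two copies separate at every level.} Let $B'$ follow $\widetilde B$ on $[0,\eps]$ and have the same increments as $B$ afterwards. It is an $(\mathcal H_t)$-Brownian motion. In parts (b) and (c), a prime on a variable or event means that it is evaluated along $B'$. The two copies are conditionally independent and identically distributed given
$$\mathcal G_M:=\sigma(B_t-B_\eps:\ t\ge\eps).$$

For $t\ge\eps$, let $A_M(t)$ be the event that the first level-$M$ block has its fair seed. For $t<\eps$, let $A_M(t)=\emptyset$. For $m_0\le m<M$ and a level-$m$ block $\bl=(s,t]$, define recursively
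$$A_\bl:=A_{m+1}(s)\cap\{t\le\tau_j\}\cap\{\bl\text{ is suspect and has its fair seed}\}.$$
Let $A_m(t)\in\F_t$ be the union of the $A_\bl$ over the level-$m$ blocks in $(0,t]$. We claim that, at every level-$m$ block endpoint $t$,
\begin{equation}\label{collision}
q_m(t):=\P\big(A_m(t)\cap A_m(t)'\cap\{\rho_m(t)=\rho_m(t)'\}\big)\le e^{-n_m}.
\end{equation}
For $m=M$, this holds because the fair seeds of the first block in the two copies are independent and uniform.

Assume \eqref{collision} at level $m+1$. Fix a level-$m$ block $\bl=(s,t]$ with $s\ge\eps$, since $A_\bl$ is empty otherwise. Let $\varsigma$ be its fair seed in the first copy, and put
$$\hat p:=H_\varsigma\big(\rho_{m+1}(s)'\big),\qquad
\pi(x):=\P\big(A_{m+1}(s)'\cap\{\rho_{m+1}(s)'=x\}\,\big|\,B\big).$$
The variables $\pi(x)$ depend only on the increments of $B$ on $[\eps,s]$, so they are independent of $\varsigma$. Moreover, $\sum_x\pi(x)\le1$ and $\E\sum_x\pi(x)^2=q_{m+1}(s)$. For $p\in\mathcal P$, we have
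$$\bar\pi(p):=\P\big(A_{m+1}(s)'\cap\{\hat p=p\}\,\big|\,B\big)=\sum_x\pi(x)\one_{\{H_\varsigma(x)=p\}}.$$
Given $\F_s$, this variable has mean at most $1/|\mathcal P|$. By \eqref{hash}, its conditional variance is at most $\sum_x\pi(x)^2+n^{6800}2^{-n^{15}}$. Therefore
\begin{equation}\label{leftover}
\E\sum_{p}\Big(\bar\pi(p)-\frac1{|\mathcal P|}\Big)^+\le2^{n^{14}}\Big(e^{-n^{400}}+n^{6800}2^{-n^{15}}\Big)^{1/2}\le e^{-n^2/8}.
\end{equation}

Let $\mathcal J(p)$ be the set of cells of $\bl$ with number $p_l+i$ in group $l$, and let $w(p):=\sum_{I\in\mathcal J(p)}w_I$, using the weights of the first copy. Fix $B$ such that $\bl$ is suspect. For a uniform pattern $p$, the variable $w(p)$ is a sum of independent $[0,1]$-valued terms, with mean at least $n^2$. By Chernoff's bound, the proportion of patterns with $w(p)<n^2/2$ is at most $e^{-n^2/8}$. With \eqref{leftover}, this gives
\begin{equation}\label{few}
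\P\big(\{\bl\text{ is suspect}\}\cap A_{m+1}(s)'\cap\{w(\hat p)<n^2/2\}\big)\le2e^{-n^2/8}.
\end{equation}

The pattern $\hat p$ is known in $(\mathcal H_t)$ at the end of the header. Apply \eqref{weights} with $\nu=u'$, the strategy of the second copy. Each variable $e^{w_I}\one_{\{|D(I,u')|\le h^{6/5}\}}$ has conditional mean at most $e^{w_I}(1-w_I)\le1$ at the start of $I$. Their product over $\mathcal J(\hat p)$ thus has mean at most one, and
\begin{equation}\label{many}
\P\big(w(\hat p)\ge n^2/2,\ \ |D(I,u')|\le h^{6/5}\text{ for all }I\in\mathcal J(\hat p)\big)\le e^{-n^2/2}.
\end{equation}

Now consider the event $A_\bl\cap A_\bl'\cap\{\rho_m(t)=\rho_m(t)'\}$. Since records contain seeds, both copies have the seed $\varsigma$ in $\bl$. So $\hat p$ is the actual pattern of the second copy. For $I\in\mathcal J(\hat p)$, its test (T3) and the equality of the records give
$$|\Delta_IX'-\sigma\cdot\Delta_IR'-\mu h|\le2n^{-40},\qquad|\Delta_IR-\Delta_IR'|\le\sqrt d\,h^2.$$
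The truncation in the records is inactive here, because $jh^{2/5}\le1$. Since $dB'=dB$ on $I$ and $m_0$ is large, it follows that $|D(I,u')|\le h^{6/5}$. By \eqref{few} and \eqref{many},
\begin{equation}\label{oneblock}
\P\big(A_\bl\cap A_\bl'\cap\{\rho_m(t)=\rho_m(t)'\}\big)\le3e^{-n^2/8}.
\end{equation}
The same bound holds with the records taken at any later block endpoint.

Finally, $q_m(t)^{1/2}$ is the norm in $L^2(\P;\ell^2)$ of the vector
$$\big(\P(A_m(t)\cap\{\rho_m(t)=x\}\,|\,\mathcal G_M)\big)_x.$$
The triangle inequality over at most $n$ blocks and \eqref{oneblock} give $q_m(t)\le3n^2e^{-n^2/8}\le e^{-n}$. This proves \eqref{collision}.

\vspace{0.5em}
\noindent{\it(c) Long chains are unlikely.} The event $A:=\Omega_{m_0}\cap\bigcap_M\mathcal C_M$ does not depend on $M$, and is contained in $A_{m_0}(1)$ for each choice of $M$. By \eqref{collision},
$$\sum_x\E\Big[\P\big(A\cap\{\rho_{m_0}(1)=x\}\,\big|\,\mathcal G_M\big)^2\Big]\le e^{-n_{m_0}}.$$
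The $\sigma$-fields $\mathcal G_M$ increase to $\sigma(B)$. The events in this finite sum are measurable functions of $B$, because the formulation is strong. By martingale convergence, the left-hand side tends to $\P(A)$. Together with \eqref{fair}, this proves \eqref{nochain}.

\vspace{0.5em}
\noindent{\it(d) Summation.} Put $t_M=\eps$. For $m=M-1,\dots,m_0$, let $t_m$ be the end of the first suspect level-$m$ block that starts at or after $t_{m+1}$, or $\infty$ if there is none. These are stopping times, and $t_{m_0}>\tau_j$ outside $\mathcal C_M$.

Select a level-$m$ cell $I$ if its block starts in $[t_{m+1},t_m)$, and the sum of the weights in that block up to and including $I$ is less than $n_m^3$. Whether $I$ is selected is known at its start. The selected cells are disjoint. With $\omega:=\sum_{m\ge m_0}n_m^{-2/5}$,
\begin{equation}\label{sumw}
\sum_{I\text{ selected}}\big(|I|^{2/5}w_I+|I|^{6/5}\big)\le\sum_{m\ge m_0}\big(n_m^{-6}n_m^4+n_m^{-3}\big)\le2\omega.
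\end{equation}

The rest of $(0,t_{m_0}\wedge1]$ consists of $(0,\eps]$ and, for each level $m$, at most $n_m$ headers and two intervals of length at most $1/n_m$. These two intervals are the wait for the first block and the final part of the suspect block. Fix $s<t$. The H\"older bound on $F$ and its monotonicity after $\tau_j$ give
$$F_t-F_s\le\sum_{I\text{ selected},\ I\subset(s,t]}\Delta_IF+C\omega+C\one_{\mathcal C_M}.$$
Let $\Xi\in\F_s$. Conditioning each term at the start of its cell, and using \eqref{weights} and \eqref{sumw}, we get
$$\E[\one_\Xi(F_t-F_s)]\le C\omega+C\,\P(\mathcal C_M).$$
Let $M\to\infty$ and then $m_0\to\infty$. By \eqref{nochain}, the right-hand side tends to zero. \ep

\vspace{0.8em}
\noindent{\bf Step 5: Identification of the report.}

\vspace{0.3em}
\noindent Let $C_0$ be twice the largest absolute drift in $U_0$, and fix an audit action $a^i=(\sigma,\mu)$. The definition of $D(I,\nu)$ gives
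$$\E[\pm\sigma\cdot\Delta_IR\,|\,\F_s]\le\E\big[|D(I,\nu)|\,\big|\,\mathcal H_s\big]+C_0h.$$
By Lemma \ref{lem}, both processes $\pm\sigma\cdot R_t-C_0t$ are supermartingales. By the Doob--Meyer decomposition, $\sigma\cdot R$ is the sum of a martingale and an absolutely continuous process whose density is bounded by $C_0$.

The volatilities of the audit actions span $E_T$ together with $e_1,\dots,e_{d_0}$, and $R^l=B^l_{\cdot\wedge\tau_j}$ for $l\le d_0$. By martingale representation, there are predictable linear maps $L_t:E_T\to\R^d$ and predictable vectors $c_t\in E_T$ such that
$$z\cdot dR_t=L_tz\cdot dB_t+z\cdot c_t\,dt,\qquad z\in E_T.$$
The process $c$ is bounded by a constant independent of $j$, and $L$ and $c$ vanish after $\tau_j$. Before $\tau_j$, test (T2) shows that $L_t$ is an isometry. Test (T1) shows that $L_te_l=e_l$ and $c_t\cdot e_l=0$ for $l\le d_0$. On $[0,\tau_j]$, extend $L_t$ to a predictable orthogonal matrix $O_t$ by the Gram--Schmidt procedure. Then $g_t:=(O_t,c_t)$ is an imitation.

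It remains to show that $g_t\in G(T)$. Fix $a^i=(\sigma,\mu)$, a sign $\epsilon\in\{-1,1\}$ and an integer $N\ge1$, and put
$$\psi_t:=\min_{(\sigma',\mu')\in U_0}\Big\{\epsilon(\mu+\sigma\cdot c_t-\mu')+N|\sigma'-L_t\sigma|^2\Big\}.$$
This process is bounded and predictable. Let $F$ start at zero, with derivative $\psi_t$ before $\tau_j$ and $\min(\psi_t,0)$ afterwards. We now have
$$D(I,\nu)=\int_I(\sigma'_t-L_t\sigma)\cdot dB_t+\int_I(\mu'_t-\mu-\sigma\cdot c_t)\,dt.$$
Use $\nu_t$ as a competitor in the minimum defining $\psi_t$. It\^o's isometry then gives
$$\E[\Delta_IF|\F_s]\le\E\big[|D(I,\nu)|+2N\,D(I,\nu)^2\,\big|\,\mathcal H_s\big]+CNh^2.$$
By Lemma \ref{lem}, $F$ is a supermartingale. Its paths are Lipschitz, so it is nonincreasing. Thus $\psi_t\le0$ a.e. before $\tau_j$.

Let $N\to\infty$. Since $U_0$ is compact, the two signs give points $(L_t\sigma,\mu^-)$ and $(L_t\sigma,\mu^+)$ of $U_0$ with
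$$\mu^-\le\mu+\sigma\cdot c_t\le\mu^+.$$
The sections of $U$ are intervals, so $g_ta^i\in U$. This holds for every $i$ outside a single null set. Since $(a^i)$ is dense in $T$ and $U$ is closed, $g_t\in G(T)$ a.e. before $\tau_j$.

Letting $m\to\infty$ in (T3), with the help of \eqref{tail}, gives
$$X_t=\int_0^t\big(\sigma^*_s(R)\cdot dR_s+\mu^*_s(R)\,ds\big),\qquad t\le\tau_j.$$
Comparing martingale parts and drifts, we obtain $u_t=g_tu^*_t(R)$ a.e. before $\tau_j$. The processes $L$ and $c$ obtained for different $j$ agree a.e. up to the smaller stopping time, and are bounded uniformly in $j$. We paste them together, and set $g_t=(I,0)$ after $\tau$ and on the exceptional null set. This proves (iii). \ep

\end{document}
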